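# Choosing the Bins for Estimating the Average Derivative, the multivariate case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee estimates the Average Derivative $\delta=E(Dm(X))$ by sorting the observations into bins and averaging the within-bin least squares slopes. We ask whether any choice of bins makes this estimator $\sqrt T$-consistent. For two or more regressors with a compactly supported density, the answer is yes if and only if the density has finite Fisher information. One rule, which does not use the density, then gives asymptotic normality for all sufficiently smooth regression functions under homoskedastic errors with bounded third moments. The norm of its asymptotic variance is within a dimension-dependent factor of the norm of the efficiency bound. Disjoint convex bins never achieve this rate for all smooth regression functions. The proof extends Stein's lemma to every multivariate density with finite Fisher information.

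JEL codes: C13, C14
Keywords: Average Derivative, Least squares, Fisher information, Stein's lemma

# 1 Introduction

Suppose that $(Y_t,X_t)$, $t=1,\dots,T$, are independent draws from the model

$$Y_t=m(X_t)+u_t,\qquad E(u_t|X_t)=0,\qquad E(u_t^2|X_t)=\sigma_u^2, \tag{1}$$

where $X_t\in\mathbb R^l$ has density $f$ and covariance matrix $\Sigma$. The Average Derivative is $\delta=E(Dm(X))$, where $D$ denotes the gradient.

We say that $f$ has *finite Fisher information* if $f\in W^{1,1}(\mathbb R^l)$ and the score $\mathcal L=-Df/f$ belongs to $L^2(f)$. We then write $\mathcal I=E(\mathcal L\mathcal L')$. Integration by parts gives $\delta=E(\mathcal L(X)Y)$, which is the basis of the estimator of Härdle and Stoker (1989).

Banerjee (2002, 2007) proposed a method that avoids the score. One cuts the support into cubes of side $h\to0$, runs least squares in each cube, and averages the slopes with weights equal to the sample proportions. Theorem 1 of the 2002 paper states that the result is $\sqrt T$-normal with variance $Var(Dm(X))+\sigma_u^2\Sigma^{-1}$.

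That statement is incorrect. Its proof takes the covariance matrix within a bin to converge to $\Sigma$, whereas this matrix is at most $lh^2I$. Unless almost all observations are discarded, $T$ times the conditional variance is therefore at least of order $h^{-2}$.

Small bins thus give too much variance, while large bins ordinarily give a bias that does not vanish. This suggests a question. *Can the observations be grouped in some other way, so that the same average of least squares slopes is $\sqrt T$-consistent for $\delta$?* We answer it for $l\ge2$.

1. A population can be divided into randomised bins, with finite mean inverse covariance matrix and with average slope *exactly* $\delta$ for every smooth $m$, if and only if $f$ has finite Fisher information. The mean inverse covariance matrix can be kept below $C_l\mathcal I$ (Theorem 1).
2. If $f$ also has compact support, suitable bins can be chosen from the sample without knowing $f$. For $m$ of Sobolev order above $l/2+1$ and errors with bounded third moments, Banerjee's limit theorem then holds with a matrix $J\ge\mathcal I$ in place of $\Sigma^{-1}$ (Theorem 2).
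3. For compactly supported $f$ and normal errors, no rule is $\sqrt T$-consistent for all polynomial $m$ when the Fisher information is infinite. No rule based on disjoint convex bins is so either, even when $f$ is smooth and known (Theorem 3).

The closest positive result is Stein's (1981) lemma, by which a single least squares slope equals $\delta$ when $X$ is normal; see also Stoker (1986). Applied component by component, it covers normal mixtures. Ruud (1986), Cook and Nachtsheim (1994), and Saidi and Kuchibhotla (2026) reweight other designs so that least squares recovers an index direction, but this changes the distribution over which one averages. Li, Cook and Nachtsheim (2004) combine within-cluster regressions, also to estimate directions.

On the negative side, Yu (2014) shows that the direct estimator loses the $\sqrt T$ rate when the density does not vanish on the boundary. We know of no earlier description of the designs for which some binning works.

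# 2 Method of Estimation

Call a partition $\mathcal P$ of $\{1,\dots,T\}$ *admissible* if each group has at least $l+2$ members and a nonsingular sample covariance matrix. Let group $r$ have size $T_r$, mean $\bar x_r$, covariance matrix $S_r$ (with divisor $T_r$) and least squares slope $\hat\beta_r$. Put $w_r=T_r/T$, and put $\hat W_t=S_r^{-1}(X_t-\bar x_r)$ for $t$ in group $r$.

**Definition 1** *The binned estimator and its variance matrix are*

$$\hat\delta(\mathcal P)=\sum_rw_r\hat\beta_r=\frac1T\sum_t\hat W_tY_t,\qquad \hat\Omega(\mathcal P)=\sum_rw_rS_r^{-1}=\frac1T\sum_t\hat W_t\hat W_t'.$$

This is Banerjee's formula with the groups left free. If $\mathcal P$ depends only on the regressors, the conditional variance of $\sqrt T\hat\delta$ is $\sigma_u^2\hat\Omega$.

Let the regressors lie in $Q=[0,1]^l$. Fix $s>l/2+1$ and let $\mathcal H$ be the Sobolev space $H^s(Q)$, which embeds compactly in $C^1(Q)$. We measure the bias of a partition by the functional

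$$e_{\mathcal P}(m)=\frac1T\sum_t\big[\hat W_t\,m(X_t)-Dm(X_t)\big],$$

an element of the Hilbert space $\mathbb H=(\mathcal H^*)^l$. Write $|\cdot|$ for the Euclidean or Frobenius norm, and put

$$\Delta(\mathcal P)=\sqrt T\,\|e_{\mathcal P}\|+T^{-1/2}\max_t|\hat W_t|.$$

**Definition 2** *Among admissible partitions, let $\mathcal P_1$ minimise $|\hat\Omega(\mathcal P)|+T^{1/4}\|e_{\mathcal P}\|$, and let $\mathcal P_2$ minimise $\Delta(\mathcal P)+|\hat\Omega(\mathcal P)-\hat\Omega(\mathcal P_1)|$. Ties are broken in a fixed order. Our estimator is $\hat\delta=\hat\delta(\mathcal P_2)$.*

The first step finds how small the variance can be. The second removes the bias at that variance. Neither uses $f$ or the responses.

Minimising a worst-case bias over a function class is a familiar idea; see Kallus (2018) and Hirshberg and Wager (2021). The difficulty here is that the weights $\hat W_t$ cannot be chosen freely, since they must come from regressions on disjoint groups.

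**Definition 3** *Let $\hat m$ minimise $T^{-1}\sum_t(Y_t-g(X_t))^2+T^{-1/2}\|g\|_{\mathcal H}^2$ over $g\in\mathcal H$, and let $\hat\sigma^2$ be its mean squared residual. The estimated variance $\hat V$ is the sample covariance matrix of the $D\hat m(X_t)$ plus $\hat\sigma^2\hat\Omega(\mathcal P_2)$.*

# 3 Distributional properties and comparison with the Härdle-Stoker Estimator

## 3.1 Population Results

A *binning* of $X$ is a random label $Z$, jointly distributed with $X$, such that $\mu_Z=E(X|Z)$ and $\Sigma_Z=Var(X|Z)$ exist and

$$\Omega(Z)=E(\Sigma_Z^{-1})$$

is finite. The label need not be a function of $X$. With $W=\Sigma_Z^{-1}(X-\mu_Z)$, the slope in bin $Z$ is $\beta_Z(m)=E(Wm(X)|Z)$. The binning is *exact* if

$$E\,\beta_Z(m)=E(Dm(X))$$

for every bounded $C^1$ function $m$ with bounded gradient.

**Theorem 1** *Let $l\ge2$. A density $f$ on $\mathbb R^l$ has an exact binning if and only if it has finite Fisher information. Every exact binning satisfies $\Omega(Z)\ge\mathcal I$. When the Fisher information is finite, there is an exact binning with countably many bins and*

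$$\Omega(Z)\le C_l\,\mathcal I,$$

*where $C_l$ depends only on $l$.*

For normal mixtures labelled by their components, the lower bound is the known convexity of Fisher information (see Eskenazis and Gavalakis, 2023). The new assertions are existence and the reverse inequality. They apply, for instance, to compactly supported densities, which have no normal component. For these every individual bin is biased, and the biases cancel for all $m$ at once.

## 3.2 Large Sample Results

We use the following assumptions.

A1 $l\ge2$, and $X$ has a density $f$ that vanishes outside $Q$.

A2 $m\in\mathcal H$.

A3 Model (1) holds and $E(|u_t|^3|X_t)$ is bounded.

A4 $f$ has finite Fisher information.

The density may be unbounded or discontinuous, and its support may be disconnected. A4 does exclude jumps across a surface, and so excludes the uniform density.

Under A1 and A4, let $J$ be the matrix of least norm among the $\Omega(Z)$ with $Z$ exact. It exists and is unique, as shown after Lemma 1. Theorem 1 gives

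$$J\ge\mathcal I,\qquad |J|\le C_l|\mathcal I|. \tag{2}$$

**Theorem 2** *Under A1 to A4, the estimator of Definition 2 satisfies*

$$\sqrt T(\hat\delta-\delta)\xrightarrow{D}N(0,V),\qquad V=Var(Dm(X))+\sigma_u^2J,$$

*and $\hat V\xrightarrow{P}V$.*

When $\sigma_u>0$, the Wald statistic $T(\hat\delta-\delta)'\hat V^{-1}(\hat\delta-\delta)$ is therefore asymptotically $\chi_l^2$.

For the converse, a *rule* is any way of forming groups from $X_1,\dots,X_T$. It may depend on $f$. It may also discard observations, as Banerjee's does, in which case their $\hat W_t$ are zero.

**Theorem 3** *Assume A1, and let the errors be $N(0,\sigma_u^2)$, independent of the regressors, with $\sigma_u>0$. Suppose that a rule gives $\sqrt T(\hat\delta-\delta)=O_p(1)$ for every polynomial $m$. Then:*

*(i) $f$ has finite Fisher information;*

*(ii) $|\hat\Omega|\ge|J|-o_p(1)$;*

*(iii) the probability that the convex hulls of the groups have pairwise disjoint interiors tends to zero.*

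By (ii), no rule improves on the norm of the variance matrix attained in Definition 2. By (iii), successful groups must interlace. Grids of any width, trees with linear splits, and $k$-means cells all fail when they are built from the regressors.

## 3.3 Comparison with the Härdle-Stoker Method

Under its smoothness conditions, the Härdle-Stoker estimator has asymptotic variance $Var(Dm(X))+\sigma_u^2\mathcal I$. This is the efficiency bound of Newey and Stoker (1993).

Banerjee observed that his variance formula lies below this one, by the Cramér-Rao inequality. The correct ordering is

$$\Sigma^{-1}\le\mathcal I\le J.$$

So averaging local slopes neither removes the need for a square-integrable score nor improves on the efficient variance. It does, however, attain the $\sqrt T$ rate under that condition on a compactly supported multivariate density alone. By (2), the loss of efficiency is bounded however irregular the density is.

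# 4 Conclusion

For compactly supported multivariate designs, finite Fisher information is necessary and sufficient for some average of within-bin slopes to be $\sqrt T$-consistent for all smooth regression functions. The bins can be chosen from the regressors alone, and they cannot be disjoint convex sets.

Definition 2 requires a search over partitions, and we offer no fast algorithm for it. The proof gives no explicit value for $C_l$. It uses $l\ge2$ in an essential way, and we make no existence claim for a single regressor.

# Appendix

Throughout, $l\ge2$. In Lemmas 1 to 6, all densities vanish outside a fixed cube $Q$, not necessarily the unit cube. We write $\|v\|_\alpha$ for the norm in $L^\alpha(f)$. The positive constants $c,C$ may change from line to line.

The *field* of a binning is $F=E(W|X)$, and its *cost* is $\operatorname{tr}\Omega(Z)=E|W|^2$. Since $E\beta_Z(m)=E(Fm)$, a binning is exact precisely when $Df=-fF$ in the sense of distributions. We *mix* binnings by choosing among them independently of $X$ and recording the choice in the label. Fields and the matrices $\Omega$ then combine linearly.

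A countable *family of bins* consists of weights $\gamma_r\ge0$ with $p_r=E\gamma_r(X)>0$. Bin $r$ has density $\gamma_rf/p_r$, expectation $E_r$, mean $\mu_r$ and covariance matrix $\Sigma_r$. Put $W_r(x)=\Sigma_r^{-1}(x-\mu_r)$. The family has total weight $a=\sum\gamma_r$, field $F=\sum\gamma_rW_r$ and cost $\sum p_r\operatorname{tr}\Sigma_r^{-1}$. If $a$ is bounded and the cost is finite, then

$$EF=0,\qquad E(FX')=(Ea)I. \tag{3}$$

Countable binnings are the families with $a=1$ and finite cost.

Let $h_r^2$ be the least eigenvalue of $\Sigma_r$, and let $U_r$ be the column vector $(1,\Sigma_r^{-1/2}(X-\mu_r))$. A family of finite cost is *regular* if, for some $C$ and all $r$:

(R1) each interval $[h,2h]$ contains at most $C$ of the $h_r$, and $p_r\ge h_r^3/C$;

(R2) $|\beta_r(m)|\le C\|m\|_{C^1(Q)}$;

(R3) $E_r[U_rU_r'1\{|U_r|\le C\}]\ge I/C$.

Finite families are regular, and so are finite unions and finite mixtures of regular families.

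Let $\mathcal V(f)$ be the orthogonal complement of the affine fields in $L^2(f;\mathbb R^l)$. Let $\mathcal A(f)$ be its translate $\{F\in L^2:EF=0,\ E(FX')=I\}$, equipped with the $L^{3/2}(f)$ metric. The fields of regular binnings form a convex set $\mathcal S(f)\subset\mathcal A(f)$. The main task is to show that $\mathcal L$ is an interior point of this set.

We also use a standard property of $f\in W^{1,1}(\mathbb R^l)$. For a unit vector $n$, write $x=(z,y)$ with $z=n'x$ and $y\in n^\perp$. Then $z\mapsto f(z,\cdot)$ is continuous into $L^1(dy)$, with norm at most $\int|Df|$.

**Lemma 1** *(a) Let $Z_i$ be binnings of random vectors $X_i\in Q$, which need not have densities. Suppose that $X_i\to X$ in distribution and $\Omega(Z_i)\to\Omega$. Along a subsequence, $(X_i,\mu_{Z_i},\Sigma_{Z_i})$ converges in distribution to $(X,\mu_Z,\Sigma_Z)$ for a binning $Z$ of $X$. Moreover $\Omega(Z)\le\Omega$, and $E\beta_{Z_i}(m)\to E\beta_Z(m)$ for every continuous $m$.*

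*(b) Every binning of $f$ can be approximated by finite binnings, with convergence of $\Omega$ and with convergence of the fields in $L^2(f)$.*

**Proof of Lemma 1:** (a) The triples are bounded. Take a subsequential limit $(X,\mu,S)$ and put $Z=(\mu,S)$. For continuous $\phi$, the identities

$$E[(X-\mu)\phi(Z)]=0,\qquad E[((X-\mu)(X-\mu)'-S)\phi(Z)]=0$$

pass to the limit. Hence $\mu_Z=\mu$ and $\Sigma_Z=S$. Fatou's lemma shows that $S$ is almost surely nonsingular and that $\Omega(Z)\le\Omega$. The variables $W_im(X_i)$ converge in distribution and are bounded in $L^2$, so their means converge.

(b) Let $A=\{\Sigma_Z\ge\eta I\}$. Since the cost is finite, $\Pr(A^c)=o(\eta)$ as $\eta\to0$. Divide the range of $(\mu_Z,\Sigma_Z)$ on $A$ into finitely many cells of diameter at most $\eta^2$. On $A$, let $\tilde Z$ be the cell. On $A^c$, draw $\tilde Z$ independently from the law it has on $A$.

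On $A$, the new means and covariance matrices differ from the old ones by $o(\eta)$, uniformly. Hence $\Sigma_{\tilde Z}=(1+o(1))\Sigma_Z$ in the matrix order, and $|\tilde W-W|=o(1)(1+|W|)$. As $\tilde Z$ is independent of $A$, we have

$$\Omega(\tilde Z)=E(\Sigma_{\tilde Z}^{-1}|A)\to\Omega(Z).$$

Thus $E|\tilde W|^2\to E|W|^2$, while $\tilde W1_A\to W$ in $L^2$. It follows that $\tilde W\to W$ in $L^2$, and the fields converge too. ∎

By part (a), the minimum defining $J$ is attained. By mixing, the set of matrices over which it is taken is convex, so the minimiser is unique.

**Lemma 2** *For every density $f_0$ there are weights $\gamma_1^0,\dots,\gamma_k^0$ summing to one, and constants $\theta,C>0$, with the following property. Let $f$ be a density with $\int|f-f_0|\le\theta$, and let $F^0$ be the field of these weights under $f$. Suppose that $|a|\le\theta$, $|v|\le\theta$, $Ev=0$ and $E(vX')=(Ea)I$. Then some family of $k$ bins has total weight $1+a$, field $F^0+v$ and cost at most $C$.*

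**Proof of Lemma 2:** Let $q(x)$ list the monomials of degrees one and two. Let $\mathcal W$ be the space of affine fields with symmetric linear part.

As $P$ ranges over small quadratic polynomials with mean zero under $f_0$, the moments $\int q(1+P)f_0$ fill an open set. We can therefore choose weights of the form $(1\pm P_i)/k\ge1/(2k)$ such that the vectors $E_rq$ affinely span their space and the $W_r$ affinely span $\mathcal W$. Both properties persist for $f$ near $f_0$.

We seek new weights $\gamma_r^0+d_r$ with the same means and covariance matrices. Let $M(x)$ have columns $(1,W_r(x))$, and let $N(x)$ be block diagonal with blocks $q(x)-E_rq$. The requirements on $d=(d_r)$ are

$$Md=(a,v),\qquad E(Nd)=0.$$

The matrix $M$ has full row rank everywhere. Put $M^+=M'(MM')^{-1}$ and $\Pi=I-M^+M$, and take $d=M^+(a,v)+\Pi N'\lambda$. It remains to solve

$$G\lambda=-E[NM^+(a,v)],\qquad G=E(N\Pi N'). \tag{4}$$

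A vector $\lambda$ lies in the kernel of $G$ precisely when there are functions $\psi$ and $g$ such that, $f$-almost everywhere,

$$\lambda_r'(q-E_rq)=\psi+g'W_r\quad\text{for all }r.$$

The differences of the $W_r$ span $\mathcal W$. So both $g_i$ and $x_ig_i$ agree with quadratic polynomials on a set of positive measure, which forces $g$ to be affine. Then $\psi+\operatorname{div}g$ is a quadratic polynomial with mean zero in every bin, and so it vanishes. Conversely, each affine $g$ gives a kernel vector, and different $g$ give different vectors.

Thus $G$ has constant rank near $f_0$, and its pseudo-inverse is bounded there. For $\lambda$ in the kernel,

$$\lambda'E[NM^+(a,v)]=E(g'v)-(\operatorname{div}g)Ea=0.$$

Hence (4) has a solution, with $|d|\le C\theta$. For small $\theta$ the new weights are positive, and their cost is bounded. ∎

The next lemma deals with unbounded fields. A point that needs a large value of $W$ is placed in a thin bin lying at some distance from it.

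**Lemma 3** *Let $f_0\in W^{1,1}$ be a density and let $0<\theta<1$. There are $\rho,C>0$ with the following property. Let $f$ be a density with $\|f-f_0\|_{W^{1,1}}\le\rho$, and let $v\in L^2(f)$ satisfy $\|v\|_{3/2}\le\rho$. Then some regular family has total weight at most $\theta$, field within $\theta$ of $v$ almost everywhere, and cost at most $C(1+\|v\|_2^2)$.*

**Proof of Lemma 3:** *Hyperplanes.* Call $\{n'x=z\}$ *good* if the restriction of $f_0$ to it is nonzero in $L^1$.

Take $x\in Q$ and a unit vector $e$. Since $l\ge2$, the support of $f_0$ contains a point $x_0$ off the line $x+\mathbb Re$. Choose $n$ with $n'e>0$ and $n'(x-x_0)>0$. Then there is a good hyperplane with normal $n$ and $z<n'x$. By compactness, finitely many good pairs $(n_j,z_j)$ satisfy

$$\max_j\,(n_j'e)(n_j'x-z_j)\ge c>0\quad\text{for all }x\in Q,\ |e|=1. \tag{5}$$

With a smaller $c$, this remains true when each $z_j$ varies in a short interval $I_j$.

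*Slabs.* For $z\in I_j$ and $h\le h_0$, put $\xi=(n_j'x-z)/h$. Let $y$ be the projection of $x$ on $n_j^\perp$, and let $x^*$ be the reflection of $x$ in $\{\xi=0\}$. Let $g$ be the probability density proportional to

$$\min\{f(x),f(x^*),1\}\,1\{|\xi|\le1\}.$$

If $I_j$, $h_0$ and $\rho$ are small, continuity of the restrictions to hyperplanes shows that the normalising integral is at least $ch$. Hence $g\le Cf/h$.

Under $g$, the pair $(\xi,y)$ has a uniformly bounded density on a fixed bounded set, and this density is even in $\xi$. By weak compactness of such densities, the Gram matrix of the monomials of degree at most two in $(\xi,y)$ has eigenvalues in $[c,C]$. Monomials odd in $\xi$ are orthogonal to those even in $\xi$.

It follows that the function $W$ of $g$ satisfies $|W|\le C/h$ on the slab, and

$$h^2W(x)=\frac{n_j(n_j'x-z)}{Var_g(\xi)}+O(h^2)\quad\text{on }Q.$$

Take one slab of half-width $h$ for each $j$. By (5), the convex hull of their vectors $W(x)$ contains the ball of radius $c_1h^{-2}$ about zero, for every $x\in Q$. We may assume that $c_1h_0^{-2}\ge1$.

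*Levels.* For $k\ge0$ put $h_k=2^{-k}h_0$ and $M_k=\theta c_1h_k^{-2}/2$, and put $M_{-1}=\theta/2$. Define

$$B_k=\{M_{k-1}<|v|\le M_k\},\qquad P_k=\Pr(X\in B_k)+\rho h_k^5.$$

Since $|v|\ge ch_k^{-2}$ on $B_k$,

$$\sum_kP_kh_k^{-3}\le C\rho,\qquad\sum_kP_kh_k^{-4}\le C(1+\|v\|_2^2). \tag{6}$$

Choose $k_1$ so that the terms of the second sum with $k>k_1$ total at most $\rho$. Put $N_k=\lceil c/h_k\rceil$ for $k\le k_1$ and $N_k=1$ for $k>k_1$. For each $j,k$, take $N_k$ disjoint slabs of half-width $h_k$ centred in $I_j$, and index them by $i$.

By the convex hull property, there are measurable $\omega_{ijk}\ge0$, supported on $B_k$, such that

$$\sum_j\omega_{ijk}\le\frac{\theta}{2N_k},\qquad\sum_j\omega_{ijk}W_{ijk}=\frac{v1_{B_k}}{N_k}.$$

*Bins.* Put $\pi_k=AP_k/(N_kh_k^2)$, where $A$ is a large constant. Dropping indices, let $R$ be the quadratic polynomial for which $\int P\,(\omega f+\pi gR)=0$ for every polynomial $P$ of degree at most two.

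On $Q$ we have $|\xi|\le C/h$. So the moments of $\omega f/\pi$ in $(\xi,y)$ of order at most two are bounded by $C/A$, and those odd in $\xi$ are bounded by $Ch/A$. For large $A$, the Gram matrix bounds give $|R|\le1/2$ on the support of $g$. They also show that the part of $R$ odd in $\xi$ is $O(h)$ there. Define

$$\gamma=\omega+\pi g(1+R)/f.$$

This bin has mass $\pi$, and it has the same mean, covariance matrix and function $W$ as $g$.

Together, the terms $\omega$ contribute total weight at most $\theta/2$ and field $v1\{|v|>\theta/2\}$. For fixed $j,k$ the slabs are disjoint. So at any point the remaining terms contribute, to the weight and to the field, at most

$$C\sum_k\pi_kh_k^{-2}=C\sum_k\frac{P_k}{N_kh_k^4}\le C\rho.$$

This is at most $\theta/2$ for small $\rho$. The cost is at most $C\sum_kN_k\pi_kh_k^{-2}$, which is bounded by (6).

*Regularity.* At level $k$ the least eigenvalue is of order $h_k^2$. Beyond $k_1$ there are boundedly many bins per level, each of mass at least $A\rho h_k^3$. This gives (R1). Each bin density is at least $g/2$, which gives (R3).

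For (R2) it is enough to show that $|E_r(\xi m)|\le Ch\|m\|_{C^1}$. The term $\omega f/\pi$ has mass $O(h^2)$, so it obeys this bound. So does the term coming from the odd part of $R$. What remains is invariant under $x\mapsto x^*$, and on the support of $g$ we have $|m(x)-m(x^*)|\le2h\|m\|_{C^1}$. ∎

**Lemma 4** *For every density $f_0\in W^{1,1}$ there are $\rho,C>0$ with the following property. If $f$ is a density with $\|f-f_0\|_{W^{1,1}}\le\rho$, and $v\in\mathcal V(f)$ satisfies $\|v\|_{3/2}\le\rho$, then $F^0+v$ is the field of a regular binning of cost at most $C(1+\|v\|_2^2)$.*

**Proof of Lemma 4:** Take $\theta$ from Lemma 2. Lemma 3 gives a family with total weight $a_1$ and field $F_1$. By (3), Lemma 2 applies to the pair $(-a_1,v-F_1)$. The union of the two families is the required binning. ∎

In particular, $\mathcal S(f)$ has interior points in $\mathcal A(f)$ whenever $f\in W^{1,1}$. Suppose that $f$ has finite Fisher information, so that $\mathcal L\in\mathcal A(f)$, and that $\mathcal L$ is not interior to $\mathcal S(f)$. The separation theorem then gives a field $g\in L^3(f)$, not $f$-almost everywhere affine, such that

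$$E(g'F)\le E(g'\mathcal L)\quad\text{for all }F\in\mathcal S(f). \tag{7}$$

By Lemma 1(b), this inequality extends to the fields of all binnings.

**Lemma 5** *Let $f\in W^{1,1}$ and $g\in L^2(f)$. Suppose that $E(g'F)$ is bounded above over finite binnings. Then for every unit vector $n$ and almost every $z$, the function $n'g(z,\cdot)$ is affine almost everywhere with respect to $f(z,\cdot)$.*

**Proof of Lemma 5:** Let $K$ be a compact interval on which the continuous density of $n'X$ is positive. Let $\zeta$ be a continuous function vanishing for $z\notin K$. Let $\phi$ be its residual after projection on $(1,y)$ conditionally on $z$. Then $\phi$ is continuous, and after scaling we may assume that $|\phi|\le1$.

For integers $j$ with $2jh\in K$, put $\xi_j=z/h-2j$ and

$$\gamma_j=\tfrac14(1+\xi_j\phi)\,1\{|\xi_j|<1\}.$$

Put the remaining weight in one further bin. That weight is at least $1/2$, so the function $W$ of this bin stays bounded as $h\to0$.

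We have $E(\phi|z)=0$ and $E(\phi y|z)=0$. Hence in bin $j$, uniformly in $j$, the mean of $\xi_j$ and its covariance with $y$ tend to zero, and its variance tends to $1/3$. The covariance matrix of $y$ stays bounded below. Therefore $hW_j=3\xi_jn+o(1)$ on slab $j$.

Averaging over the oscillating variable $\xi_j$ gives

$$hE(g'F)\to\tfrac14E(\phi\,n'g).$$

The hypothesis, applied with $\phi$ and with $-\phi$, forces this limit to be zero. So the conditional residual of $n'g$ is orthogonal to every $\zeta$, and it vanishes. ∎

Let $b_1$ be the quadratic B-spline on $[0,3]$, that is, the density of a sum of three independent uniform variables on $[0,1]$. Put $b(x)=\prod_ib_1(x_i)$.

**Lemma 6** *There are $\varepsilon,C>0$, depending only on $l$, with the following property. Let $\nu=\chi b$ be a density with $\chi\in W^{1,1}(\mathbb R^l)$, and put $K=|D\chi|/\chi$. Suppose that $E_\nu K^{7/4}\le\varepsilon^{7/4}$ and $E_\nu K^2<\infty$. Then the score $\mathcal L_\nu$ is interior to $\mathcal S(\nu)$, and $\nu$ has a countable exact binning of cost at most $C(1+E_\nu K^2)$.*

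**Proof of Lemma 6:** *The case $\nu=b$.* The density $b$ has finite Fisher information. Suppose that (7) holds for $b$.

By Lemma 5, $n'\partial_\tau^2g=0$ whenever $n\perp\tau$, in the sense of distributions on the open cube. A quadratic map of $\tau$ that is always parallel to $\tau$ equals $\tau$ times a linear form. Hence there are distributions $c_j$ such that

$$\partial_j\partial_kg_i=1\{i=j\}c_k+1\{i=k\}c_j.$$

For $i\ne j$ this gives $\partial_jc_j=\partial_i\partial_j^2g_i=0$ and $\partial_ic_j=\partial_j\partial_i^2g_i=2\partial_jc_i$. Exchanging $i$ and $j$ shows that $\partial_ic_j=0$. So the $c_j$ are constant and $g$ is quadratic.

Place the origin at the centre of the cube. The affine part of $g$ contributes equally to both sides of (7), so we may take $g$ even. Then $E(g'\mathcal L_b)=0$. The reflection $F(x)\mapsto-F(-x)$ preserves $\mathcal S(b)$ and changes the sign of $E(g'F)$. Thus $E(g'F)=0$ throughout $\mathcal S(b)$. This set has interior points, so $g$ is affine, a contradiction. Hence $\mathcal L_b$ is interior to $\mathcal S(b)$.

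*A Hardy inequality.* Return to the cube $[0,3]^l$, and let $d(x)$ be the distance to its boundary. For $\alpha\in\{7/4,2\}$ we claim that

$$E_\nu d^{-\alpha}+E_\nu|\mathcal L_\nu|^\alpha\le C(1+E_\nu K^\alpha). \tag{8}$$

Take a smooth cutoff $\eta(x_1)$ equal to one on $[0,1/2]$ and zero beyond $1$. Since $b_1(x_1)=x_1^2/2$ on $[0,1]$, integration by parts gives

$$(3-\alpha)E_\nu(\eta x_1^{-\alpha})\le E_\nu(\eta x_1^{1-\alpha}K)+C.$$

The left side is finite, and Hölder's inequality bounds it by $C(1+E_\nu K^\alpha)$. Summing over the faces and using $|\mathcal L_\nu|\le K+C/d$ proves (8).

*Perturbation.* Take any sequence $\nu_i=\chi_ib$ as in the statement with $E_{\nu_i}K_i^{7/4}\to0$. On compact subsets of the open cube, $D\chi_i\to0$ in $L^1$. By (8), both $\nu_i$ and $|D\nu_i|$ have uniformly small integrals near the boundary. Poincaré's inequality and $\int\nu_i=1$ then give $\chi_i\to1$ locally in $W^{1,1}$, and $\nu_i\to b$ in $W^{1,1}(\mathbb R^l)$.

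Take $\rho$ and $F^0$ from Lemma 4 with $f_0=b$. Since $\mathcal L_b$ is interior, we can write $\mathcal L_b=(1-\lambda)G+\lambda F^0$ with $G\in\mathcal S(b)$ and $0<\lambda<1$. By Lemma 1(b), choose a finite binning whose field is within $\lambda\rho/3$ of $G$ in $L^{3/2}(b)$.

Let $G_i$ and $F_i^0$ be the fields under $\nu_i$ of these finite weights and of the weights $\gamma^0$. Both converge uniformly to the corresponding fields under $b$. Put

$$v_i=\lambda^{-1}\big[\mathcal L_{\nu_i}-(1-\lambda)G_i-\lambda F_i^0\big]\in\mathcal V(\nu_i).$$

The scores converge in measure, and (8) bounds their moments of order $7/4>3/2$. So for large $i$ the norm of $v_i$ in $L^{3/2}(\nu_i)$ is at most $\rho/2$.

Lemma 4 and mixing now show that $\mathcal L_{\nu_i}$ is interior to $\mathcal S(\nu_i)$ and is attained at cost at most $C(1+E_{\nu_i}|\mathcal L_{\nu_i}|^2)$. By (8), this is at most $C(1+E_{\nu_i}K_i^2)$. The constant does not depend on the sequence, so a suitable $\varepsilon$ exists. ∎

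**Proof of Theorem 1:** An exact binning has $Df=-fF$ with $F\in L^2(f)$. So the Fisher information is finite, and $\mathcal I=E(FF')\le E(WW')=\Omega(Z)$.

For the converse we split $f$ into pieces covered by Lemma 6. The splitting is a Calderón-Zygmund stopping time applied to a martingale of conditional laws, in the spirit of Eldan's (2013) localisation.

The spline satisfies $\sum_{j\in\mathbb Z^l}b(x-j)=1$. It also satisfies the refinement equation $b(x)=\sum_ia_ib(2x-i)$, where $i\in\{0,1,2,3\}^l$ and $a_i=\prod_{r=1}^l\frac14\binom3{i_r}$.

Choose an integer $k_0$ with $4^{k_0}\le E|\mathcal L|^2$. Given $X=x$, let $Z_{k_0}=j$ with probability $b(2^{k_0}x-j)$. Given also $Z_k=j$, let $Z_{k+1}=2j+i$ with probability

$$\frac{a_i\,b(2^{k+1}x-2j-i)}{b(2^kx-j)}.$$

These probabilities telescope. So the density of $X$ given $Z_{k_0},\dots,Z_k$ is proportional to $f(x)b(2^kx-Z_k)$.

Consider the martingale $M_k=E(|\mathcal L(X)|^{7/4}\mid Z_{k_0},\dots,Z_k)$. Let $\kappa$ be the first $k\ge k_0$ with $M_k\le(\varepsilon2^k)^{7/4}$. Then

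$$2^\kappa\le2^{k_0}+2\varepsilon^{-1}\sup_kM_k^{4/7}.$$

Doob's inequality with exponent $8/7$ gives $E4^\kappa\le C E|\mathcal L|^2$.

The stopped path takes countably many values. We call the corresponding conditional laws of $X$ the *pieces* of $f$. On each piece, $2^\kappa X-Z_\kappa$ satisfies the hypotheses of Lemma 6 with $K=2^{-\kappa}|\mathcal L|$. Scaling back, the piece has a countable exact binning of cost at most

$$C\big(4^\kappa+E(|\mathcal L|^2\mid\text{piece})\big).$$

Label each point by its piece and by its bin within that piece. This binning is exact, and its cost is at most $C\operatorname{tr}\mathcal I$.

Finally, $\mathcal I$ is nonsingular, because no directional derivative of a density vanishes identically. Exactness is preserved by linear changes of coordinates, and $\Omega$ and $\mathcal I$ transform in the same way. In coordinates where $\mathcal I=I$ we obtain $\Omega\le(\operatorname{tr}\Omega)I\le Cl\,I$, which is the assertion. ∎

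**Lemma 7** *Under A1 and A4, $\mathcal L$ is interior to $\mathcal S(f)$. There are regular exact binnings with $\Omega$ arbitrarily close to $J$.*

**Proof of Lemma 7:** Suppose that (7) holds. In the binning just constructed, Lemma 6 allows us to replace the field on any one piece $\nu$ by $\mathcal L_\nu\pm v$, for all small $v\in\mathcal V(\nu)$. Inequality (7) then gives $E_\nu(g'v)=0$. So $g$ is affine on each piece.

Let $g$ equal the affine fields $g_1,g_2$ on the pieces $\nu_1,\nu_2$. Let $X_1,X_2$ be independent with these laws, and let $\nu_i^n$ be the density of $n'X_i$. Then $\int\nu_1^n\nu_2^n\,dz$ is the integral over $n^\perp$ of the density of $X_1-X_2$. Its average over unit vectors $n$ is $cE|X_1-X_2|^{-1}>0$.

So for a set of $n$ of positive measure, a set of hyperplanes of positive measure with normal $n$ meets both pieces in positive measure. By Lemma 5, $n'(g_1-g_2)$ vanishes on almost all of these hyperplanes, and hence identically. Such $n$ span $\mathbb R^l$, so $g_1=g_2$. Thus $g$ is affine, a contradiction. This proves the first assertion.

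Now write $\mathcal L=(1-\lambda)G+\lambda F^0$ with $G\in\mathcal S(f)$ and $0<\lambda<1$. By Lemma 4, all fields $\mathcal L+v$ with $v\in\mathcal V(f)$ and $\|v\|_2\le\lambda\rho$ come from regular binnings of uniformly bounded cost.

By Lemma 1(b), take finite binnings with $F_i\to\mathcal L$ in $L^2$ and $\Omega_i\to J$. Fix $0<\theta<1$. For large $i$, mix the $i$th of them, with probability $1-\theta$, with a regular binning of bounded cost whose field is

$$\mathcal L+\frac{1-\theta}{\theta}(\mathcal L-F_i).$$

The mixture is regular and exact, and $|\Omega-J|\le C\theta+o(1)$. ∎

**Lemma 8** *Under A1 and A4,*

$$\min_{\mathcal P}\big\{\Delta(\mathcal P)+|\hat\Omega(\mathcal P)-J|\big\}\xrightarrow{P}0.$$

**Proof of Lemma 8:** By Lemma 7, we may replace $J$ by the matrix $\Omega$ of a fixed regular exact binning. The minimum depends only on the regressors, so we may use auxiliary randomness to exhibit a good partition.

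*A partition with bias of order $T^{-1/2}$.* Draw labels $Z_t$ independently from this binning, given the $X_t$. Choose $\tau_T\to0$, with $\sqrt T\tau_T\to\infty$ so slowly that

$$\sum_{h_r^2<\tau_T}p_r\le\tau_T\sum_{h_r^2<\tau_T}p_rh_r^{-2}=o(T^{-1/2}). \tag{9}$$

This is possible because the cost is finite. Retain the bins with $h_r^2\ge\tau_T$. By (R1), sums over retained bins satisfy

$$\sum h_r^{-2}\le C/\tau_T,\qquad\sum(Tp_r)^{-1}\le C\tau_T^{-3/2}/T\to0.$$

Let $\epsilon_r(x)$ be the functional $m\mapsto m(x)-E_rm-\beta_r(m)'(x-\mu_r)$. By (R2), it is uniformly bounded in $\mathcal H^*$. With $U_{rt}$ denoting $U_r$ evaluated at $X_t$, put

$$\hat G_r=\frac1{Tp_r}\sum_{Z_t=r}U_{rt}U_{rt}',\qquad\hat g_r=\frac1{Tp_r}\sum_{Z_t=r}U_{rt}\,\epsilon_r(X_t).$$

These have means $I$ and $0$. Since $|U_r|^2\le Ch_r^{-2}$ and $E_r|U_r|^2=l+1$,

$$E|\hat G_r-I|^2\le\frac C{Tp_rh_r^2},\qquad E\|\hat g_r\|^2\le\frac C{Tp_r}. \tag{10}$$

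Apply Chebyshev's inequality to the counts and to the truncated matrices in (R3). With probability tending to one, every retained bin has $1/2\le w_r/p_r\le2$ and $\hat G_r\ge cI$. We work on this event, on which the groups are admissible for large $T$.

Regard the slopes as functionals of $m$. The normal equations give

$$\hat\beta_r-\beta_r=\Sigma_r^{-1/2}[0\ \ I]\,\hat G_r^{-1}\hat g_r.$$

The first entry of $\hat G_r$ is $w_r/p_r$. Therefore

$$w_r\hat\beta_r=\frac1T\sum_{Z_t=r}\big[\beta_r+W_r(X_t)\epsilon_r(X_t)\big]+R_r,\qquad\|R_r\|\le\frac{Cp_r}{h_r}|\hat G_r-I|\,\|\hat g_r\|.$$

By (10), the last bound has expectation at most $C/(Th_r^2)$. Hence $\sum\|R_r\|=O_p(1/(T\tau_T))=o_p(T^{-1/2})$.

By (9), only $o_p(\sqrt T)$ observations lie outside the retained bins. Add them to the first bin, which changes its contribution by $o_p(T^{-1/2})$. The linear terms omitted with the other bins have mean $o(T^{-1/2})$, by (9) and (R2). They have variance $o(1/T)$, because the cost is finite. So the resulting partition satisfies

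$$\sqrt T\,e_{\mathcal P}=\frac1{\sqrt T}\sum_t\psi_t+o_p(1),$$

where

$$\psi_t(m)=\beta_{Z_t}(m)+W_{Z_t}(X_t)\,\epsilon_{Z_t}(X_t)(m)-Dm(X_t).$$

The $\psi_t$ are independent, identically distributed and square integrable in $\mathbb H$. They have mean zero by exactness. By the central limit theorem in Hilbert space, $\sqrt Te_{\mathcal P}$ is asymptotically tight.

On our event, $S_r^{-1}\le C\Sigma_r^{-1}$. Hence $\max_t|\hat W_t|\le C/\tau_T=o(\sqrt T)$. Also $\hat\Omega\xrightarrow{P}\Omega$, because each term $w_rS_r^{-1}$ converges and is dominated by $Cp_r\Sigma_r^{-1}$.

*Removing the remaining bias.* Let $\mathbb G\subset\mathbb H$ consist of the functionals that vanish on every $m\in\mathcal H$ which is affine $f$-almost everywhere. The gradient of such an $m$ agrees $f$-almost everywhere with that of the affine function. So $e_{\mathcal P}\in\mathbb G$ almost surely, by separability.

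For $v\in\mathcal V(f)$, let $\iota(v)$ be the functional $m\mapsto E(vm)$. A function annihilated by every $\iota(v)$ is affine $f$-almost everywhere. Hence, coordinate by coordinate, $\iota(\mathcal V(f))$ is dense in $\mathbb G$.

Fix $\eta>0$. By tightness there are $v_1,\dots,v_k\in\mathcal V(f)$ such that, for large $T$ and with probability at least $1-\eta$, the functional $\sqrt Te_{\mathcal P}$ is within $\eta$ of some $-\iota(v_i)$. By Lemma 7, choose $N$ so that every $\mathcal L+v_i/N$ lies in $\mathcal S(f)$. By Lemma 1(b), choose finite binnings whose fields satisfy

$$\|N\iota(F_i-\mathcal L)-\iota(v_i)\|\le\eta.$$

Now set aside $\lceil N\sqrt T\rceil$ observations, and apply the first construction to the rest. Choose an index $i$ matching its bias, and label the reserved observations by the $i$th finite binning.

For each of the finitely many $i$, the bias functional of the reserved sample tends in probability to $\iota(F_i-\mathcal L)$, by the law of large numbers. It enters $\sqrt Te_{\mathcal P}$ with coefficient $N+o(1)$. So the combined partition has $\sqrt T\|e_{\mathcal P}\|\le3\eta$ with probability at least $1-\eta-o(1)$.

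The reserved observations form a vanishing fraction of the sample, and their weights $\hat W_t$ are uniformly $O_p(1)$. They therefore do not affect the other two limits. Since $\eta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 2:** By Lemma 8,

$$|\hat\Omega(\mathcal P_1)|+T^{1/4}\|e_{\mathcal P_1}\|\le|J|+o_p(1).$$

From any subsequence, pass to one along which the remainder vanishes almost surely. Apply Lemma 1(a) to the empirical distributions, labelled by $\mathcal P_1$. Since $e_{\mathcal P_1}\to0$, every limit point $\Omega$ of $\hat\Omega(\mathcal P_1)$ satisfies $\Omega\ge\Omega(Z)$ for some exact $Z$. Then

$$|J|\le|\Omega(Z)|\le|\Omega|\le|J|,$$

which forces $\Omega=J$. Hence $\hat\Omega(\mathcal P_1)\xrightarrow{P}J$. A second use of Lemma 8 gives $\Delta(\mathcal P_2)\xrightarrow{P}0$ and $\hat\Omega(\mathcal P_2)\xrightarrow{P}J$.

Now write

$$\sqrt T(\hat\delta-\delta)=\frac1{\sqrt T}\sum_t\big(Dm(X_t)-\delta\big)+\frac1{\sqrt T}\sum_t\hat W_tu_t+\sqrt T\,e_{\mathcal P_2}(m).$$

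The last term is $o_p(1)$. The first depends only on the regressors and tends to $N(0,Var(Dm(X)))$. Given the regressors, the second has variance $\sigma_u^2\hat\Omega(\mathcal P_2)$, and

$$T^{-3/2}\sum_t|\hat W_t|^3\le\Delta(\mathcal P_2)\operatorname{tr}\hat\Omega(\mathcal P_2)\xrightarrow{P}0.$$

By Lyapunov's theorem, its conditional characteristic function converges in probability to that of $N(0,\sigma_u^2J)$. This proves the limit law.

For $\hat V$, note that $g\mapsto T^{-1}\sum_tu_tg(X_t)$ has norm $O_p(T^{-1/2})$ in $\mathcal H^*$. Comparing the criterion of Definition 3 at $\hat m$ and at $m$ gives

$$\|\hat m\|_{\mathcal H}=O_p(1),\qquad T^{-1}\sum_t(\hat m-m)^2(X_t)\xrightarrow{P}0.$$

Hence $\hat\sigma^2\xrightarrow{P}\sigma_u^2$. Closed balls of $\mathcal H$ are compact in $C^1(Q)$, so the law of large numbers is uniform over them. A $C^1$ function that vanishes $f$-almost everywhere has zero gradient $f$-almost everywhere. Compactness therefore gives $T^{-1}\sum_t|D\hat m-Dm|^2(X_t)\xrightarrow{P}0$, and so $\hat V\xrightarrow{P}V$. ∎

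**Proof of Theorem 3:** When $m=0$, the conditional law of $\sqrt T\hat\delta$ is $N(0,\sigma_u^2\hat\Omega)$. So $\hat\Omega=O_p(1)$. By linearity, for every polynomial $m$,

$$T^{-1}\sum_t\hat W_t\,m(X_t)\xrightarrow{P}E(Dm(X)). \tag{11}$$

Taking $m$ linear shows that the discarded fraction tends to zero.

Let $A_T$ be events whose probabilities stay bounded away from zero along a subsequence. The same is true of $A_T\cap\{|\hat\Omega|\le K\}$ for large $K$. Pass to a further subsequence along which (11) holds almost surely for all monomials. There is then a sample path on which these limits hold, the empirical distribution converges, and the events $A_T\cap\{|\hat\Omega|\le K\}$ occur infinitely often.

Apply Lemma 1(a) to the retained observations at those sample sizes. The limiting binning is exact for polynomials. Since polynomials are dense in $C^1(Q)$, it is exact.

Taking $A_T$ to be the sure event proves (i), by Theorem 1. Taking $A_T=\{|\hat\Omega|\le|J|-\eta\}$ with $\eta>0$ would contradict the definition of $J$, which proves (ii).

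For (iii), let $A_T$ be the event that the convex hulls have disjoint interiors, and suppose that its probability does not tend to zero. Order the groups by decreasing volume of their hulls. A hull of rank greater than $R$ has volume at most $1/R$, so its width in some direction is at most $CR^{-1/l}$. Since $|\hat\Omega|\le K$, these groups have total weight at most $CKR^{-2/l}$.

By Blaschke's selection theorem and a diagonal argument, we may assume that the hulls converge to convex sets $H_r$ with disjoint interiors, and that the empirical measures of the groups converge. By the last bound, these limits add up to the law of $X$. Boundaries of convex sets are null, so the limiting bins are the restrictions of $f$ to the $H_r$.

Take $r$ with $p_r>0$. Exactness gives $Df=-fW_r$ in the interior of $H_r$. So $f$ agrees there with

$$\varphi(x)=c\exp\{-\tfrac12(x-\mu_r)'\Sigma_r^{-1}(x-\mu_r)\},\qquad c>0.$$

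Let $n$ be the outward normal of $H_r$. The definition of $\Sigma_r$ and the divergence theorem give

$$lp_r=\int_{H_r}(x-\mu_r)'W_r\,\varphi=lp_r-\int_{\partial H_r}n'(x-\mu_r)\,\varphi.$$

The mean $\mu_r$ is interior to the bounded convex set $H_r$, so the last integral is positive. This contradiction proves (iii). ∎
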